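# Sufficient Compression of Training Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner observes the inputs of an i.i.d. training sample and receives a description of the labels from an encoder that sees both. We ask how long the description must be to serve all learning algorithms at once, in the sense that it is approximately sufficient, in relative entropy, uniformly over a family of distributions. For variable-length codes with common randomness, we give an exact formula for the optimal rate of every dominated family. The formula measures the information that linearly many posterior samples carry about the labels. It rests on a sharp inequality: posterior sampling minimizes the information bottleneck cost to within a factor $e/(e-1)$. We then obtain a distribution-free, single-letter formula for every suitably measurable class of finite-valued functions observed through a known finite channel with linearly independent rows. For binary labels flipped with probability $\eta\in(0,1/2)$, there are three cases. If the star number is finite, the optimal length is the logarithm of the growth function, up to an additive constant. Otherwise the optimal rate is the binary entropy $h(\eta)$ if the VC dimension is finite, and $1$ if it is infinite.

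## I. Introduction and problem statement

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent pairs in $\mathcal X\times\mathcal Y$ whose common distribution $P$ is known only to lie in a family $\mathcal P$. Write $\mathbf X=X^n$ for the inputs and $\mathbf Y=Y^n$ for the labels. In the model of Raginsky [1], an encoder observes $(\mathbf X,\mathbf Y)$ and sends a message to a decoder that knows $\mathbf X$. The decoder produces labels $\widehat{\mathbf Y}$, and a learner is run on $(\mathbf X,\widehat{\mathbf Y})$. That paper bounds the excess risk by a conditional distortion-rate function, and observes that the usual converse argument gives nothing useful.

There is a reason for the missing converse. If the hypothesis class and the loss are fixed in advance, the encoder can do the learning itself, and rate zero suffices under a covering condition [2]. The argument made in [1] for coding the labels is *modularity*: one should be able to change the hypothesis class without redesigning the code. In this paper we study codes that can be kept whatever the class, the loss and the learner are.

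Formally, a *code* has three parts:

- a random variable $\omega$, independent of the sample and known at both ends;
- an encoder, possibly randomized, that maps $(\mathbf X,\mathbf Y,\omega)$ to a binary string $J$, where the possible strings are prefix-free for each value of $(\mathbf X,\omega)$;
- a decoder that draws $\widehat{\mathbf Y}$ from a kernel $Q(\cdot|\mathbf X,J,\omega)$.

Its *length* and its *defect* under $P$ are
$$
\operatorname{len}(P)=\mathbb E_P|J|,\qquad 
\Delta(P)=\mathbb E_P\,D\big(P_{\mathbf Y|\mathbf X,J,\omega}\,\big\|\,Q(\cdot|\mathbf X,J,\omega)\big).
$$
If the defect vanishes on $\mathcal P$, then $(\mathbf X,J,\omega)$ is a sufficient statistic. In general, Pinsker's inequality gives
$$
V(P):=\sup_E\big|\mathbb P_P\{(\mathbf X,\mathbf Y)\in E\}-\mathbb P_P\{(\mathbf X,\widehat{\mathbf Y})\in E\}\big|\le\sqrt{\Delta(P)}. \tag{1}
$$
So when the defect is small, the output of every learner has almost the same distribution as it would have without compression. The quantities of interest are
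$$
B_n(\epsilon)=\inf\Big\{\sup_{P\in\mathcal P}\operatorname{len}(P):\ \sup_{P\in\mathcal P}\Delta(P)\le\epsilon\Big\},
\qquad
R^*(\mathcal P)=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac{B_n(\epsilon)}n .
$$

Our first result determines $R^*$ for every dominated family. Place a prior on $\mathcal P$, draw $m$ independent samples $\theta_1,\dots,\theta_m$ from the posterior, and let $C_n(m)$ be the supremum over priors of $I(\theta_1,\dots,\theta_m;\mathbf Y|\mathbf X)$. Then
$$
R^*(\mathcal P)=\lim_{t\to\infty}\limsup_{n\to\infty}\frac{C_n(\lceil tn\rceil)}{n}. \tag{2}
$$
The quantity $C_n(1)$ is the capacity familiar from universal coding. Sufficiency is governed by the same expression with many posterior samples in place of one.

Our second result is a single-letter formula for classification with arbitrary input distributions, finite alphabets and a known noise channel with linearly independent rows. Its converse needs only $V(P)\to0$. As an illustration, consider binary labels flipped with probability $\eta\in(0,1/2)$. Thresholds on the line need $\log n+O(1)$ bits. Intervals need rate $h(\eta)$, which is the rate of lossless coding.

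Sec. II lists the assumptions, Sec. III proves the general results, Sec. IV treats classification, and Sec. V discusses what remains open.

### A. Related work

Approximate sufficiency goes back to Kullback and Leibler [3] and Le Cam [4]. The closest earlier result is that of Hayashi and Tan [5]. They showed that regular $d$-parameter families need about $(d/2)\log n$ bits, under criteria that compare the distribution of the reconstructed sample with the true one. Blind compression [6], [7] treats the related problem in which the parameter is redrawn for every observation. Zhu and Lafferty [8] found the bit cost of one fixed nonparametric estimation task. For a fixed prior, our problem is the information bottleneck [9]; see [10] for bounds on deterministic quantizers. To our knowledge, neither the approximation bound of Theorem 1 nor a rate formula for general families or general concept classes has appeared before.

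Several ideas are borrowed. The averaging weights in Theorem 1 are those of the randomized ski-rental algorithm [11]. Posterior samples, or *replicas*, are a standard device in spin-glass theory, and have recently been used for memory lower bounds [12]. Our codes use the channel simulation of Li and El Gamal [13]. The partition in Lemma 4 is an entropy-constrained quantizer [14], used in the spirit of the measure decompositions of Austin [15] and Eldan [16]. The star number is due to Hanneke and Yang [17], and our two counting facts about it adapt their arguments.

## II. Assumptions

The spaces $\mathcal X$ and $\mathcal Y$, and the ranges of all auxiliary variables, are standard Borel. Information is measured in bits. A *prior* is always a finitely supported distribution on $\mathcal P$.

The achievability results of Sec. III assume that $\mathcal P$ is *dominated*, that is, all its members have densities with respect to one $\sigma$-finite measure. This holds for every family that is totally bounded in variation, and hence under the Dobrushin entropy condition used in [1]. It also holds for regression in Gaussian noise with a fixed input distribution, whatever the class of regression functions. The converse results do not need domination.

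Sec. III does not use the product structure of the sample. Its one-shot statements apply to any experiment, regarded as a block of length one.

## III. The results

Fix a prior $\pi$. Let $\theta\sim\pi$, and let the sample be drawn from $\theta$. Given the sample, draw $\theta_1,\theta_2,\dots$ from the posterior, independently of each other and of $\theta$. With $\theta^m=(\theta_1,\dots,\theta_m)$, define
$$
I_m(\pi)=I(\theta^m;\mathbf Y|\mathbf X),\qquad C_n(m)=\sup_\pi I_m(\pi),
$$
and put $I_0=0$. Both quantities are nondecreasing in $m$. The *bottleneck cost* is
$$
\Lambda_m(\pi)=\inf_U\big\{I(U;\mathbf Y|\mathbf X)+m\,I(\theta;\mathbf Y|\mathbf X,U)\big\},
$$
where $U$ ranges over variables that are conditionally independent of $\theta$ given the sample. For every such $U$,
$$
I(\theta;\mathbf Y|\mathbf X,U)=H(\theta|\mathbf X,U)-H(\theta|\mathbf X,\mathbf Y). \tag{3}
$$
Finally, set
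$$
\rho_m=\frac1{1-(1-1/m)^m}<\frac e{e-1}.
$$

**Theorem 1.** *For every prior and all integers $m,k\ge1$,*
$$
I_m\le\Lambda_m\le\min\Big\{\rho_mI_m,\ \Big(1+\frac mk\Big)I_k\Big\}.
$$
*Each upper bound is met by $U=\theta^j$ for some $j\ge0$. For every $m$, the constants $1$ and $\rho_m$ are best possible.*

*Proof.* Given $U$, draw the posterior samples conditionally independently of it. Then
$$
\begin{aligned}
I_m&\le I(U;\mathbf Y|\mathbf X)+I(\theta^m;\mathbf Y|\mathbf X,U)\\
&=I(U;\mathbf Y|\mathbf X)+H(\theta^m|\mathbf X,U)-mH(\theta|\mathbf X,\mathbf Y).
\end{aligned}
$$
Since $H(\theta^m|\mathbf X,U)\le mH(\theta|\mathbf X,U)$, the lower bound follows from (3).

For the upper bounds, let $d_j=I_{j+1}-I_j$. The variables $\theta$ and $\theta_{j+1}$ have the same joint law with $(\mathbf X,\mathbf Y,\theta^j)$, so
$$
d_j=I(\theta_{j+1};\mathbf Y|\mathbf X,\theta^j)=I(\theta;\mathbf Y|\mathbf X,\theta^j).
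$$
The choice $U=\theta^j$ therefore costs exactly $I_j+md_j$. By (3), $d_j$ is nonincreasing. Hence $d_k\le I_k/k$, which gives the second bound.

For the first, put $q=1-1/m$ and $w_j=\rho_mq^{m-1-j}/m$ for $0\le j<m$. These weights sum to one, and summing a geometric series gives $mw_j+\sum_{l>j}w_l=\rho_m$. Consequently
$$
\sum_{j<m}w_j(I_j+md_j)=\sum_{j<m}d_j\Big(mw_j+\sum_{l>j}w_l\Big)=\rho_mI_m,
$$
so some $j<m$ has cost at most $\rho_mI_m$.

For sharpness, take one fair bit $Y$ and no inputs. If $\theta=Y$, then $I_m=\Lambda_m=1$. Now let $\theta$ equal $Y$ with probability $1/m$ and an erasure symbol otherwise. Then $I(\theta;Y|U)=H(Y|U)/m$, so every $U$ costs exactly $1$, whereas $I_m=1/\rho_m$. ∎

The encoder in Theorem 1 depends on the prior. To obtain one code for the whole family, we need two known tools. Put
$$
\psi(c)=c+2\log(c+3)+3 .
$$

**Lemma 1** (Li and El Gamal [13])**.** *Let $\kappa(du|\mathbf x,\mathbf y)$ and $r(du|\mathbf x)$ be Markov kernels. There are common randomness $\omega$, a prefix-free encoder, and a function $U$ of $(\mathbf x,J,\omega)$ such that $U\sim\kappa(\cdot|\mathbf x,\mathbf y)$ whenever $\kappa(\cdot|\mathbf x,\mathbf y)\ll r(\cdot|\mathbf x)$. Under any distribution of the sample,*
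$$
\mathbb E|J|\le\psi\Big(\mathbb E\,D\big(\kappa(\cdot|\mathbf X,\mathbf Y)\,\|\,r(\cdot|\mathbf X)\big)\Big).
$$

Indeed, the Poisson representation of [13], run with reference measure $r$, selects an index $K$ with $\mathbb E[\log K|\mathbf x,\mathbf y]\le D(\kappa\|r)+2$. The Elias code [18] describes $K$ in at most $\log K+2\log(\log K+1)+1$ bits. Jensen's inequality gives the stated form.

**Lemma 2** (minimax principle)**.** *Let $F_P$, $P\in\mathcal P$, be convex lower semicontinuous functions from a compact convex set to $[0,\infty]$, and let $c_P$ be real numbers. Suppose that for each prior $\pi$ some point satisfies $\sum\pi(P)F_P\le\sum\pi(P)c_P$. Then a single point satisfies $F_P\le c_P$ for all $P$.*

The Appendix proves Lemma 2 and checks its topological hypotheses for the two uses below. We can now state the general coding theorem.

**Theorem 2.** *Let $n,m,k\ge1$ be integers.*

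*(a) For any family $\mathcal P$, every code satisfies*
$$
\sup_P\,[\operatorname{len}(P)+m\Delta(P)]\ge C_n(m).
$$

*(b) Let $\mathcal P$ be dominated, and suppose that $c=\min\{\rho_mC_n(m),(1+m/k)C_n(k)\}$ is finite. Then some code satisfies, for all $P\in\mathcal P$,*
$$
\operatorname{len}(P)+m\Delta(P)\le\psi(c),\qquad\Delta(P)\le c/m .
$$

*Proof.* (a) Fix a prior. Kraft's inequality and the independence of $\omega$ give
$$
\sum\pi(P)\operatorname{len}(P)\ge H(J|\mathbf X,\omega)\ge I(J,\omega;\mathbf Y|\mathbf X).
$$
Moreover,
$$
\sum\pi(P)\Delta(P)\ge I(\theta;\mathbf Y|\mathbf X,J,\omega), \tag{4}
$$
with equality when $Q$ is the conditional law of $\mathbf Y$ under the mixture. Apply the lower bound of Theorem 1 with $U=(J,\omega)$.

(b) *Step 1: one test channel for all of $\mathcal P$.* Let $\mathcal U$ be the set of probability measures on $\mathcal Y^n$. Consider kernels $\kappa(du|\mathbf x,\mathbf y)$ and $r(du|\mathbf x)$ into $\mathcal U$. With $U$ drawn from $\kappa$, put
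$$
a(P)=\mathbb E_PD\big(\kappa(\cdot|\mathbf X,\mathbf Y)\|r(\cdot|\mathbf X)\big),\qquad
\delta(P)=\mathbb E_PD\big(P_{\mathbf Y|\mathbf X,U}\|U\big).
$$

Given a prior, use Theorem 1 to choose $j$ with $I_j+md_j\le c$. Under the mixture, let $U$ be the conditional law of $\mathbf Y$ given $(\mathbf X,\theta^j)$, and let $r$ be the conditional law of $U$ given $\mathbf X$. Then
$$
\sum\pi(P)a(P)=I(U;\mathbf Y|\mathbf X)\le I_j .
$$
The conditional law of $\mathbf Y$ given $(\mathbf X,U)$ is $U$ itself. The law of $\theta$ given $(\mathbf X,\theta^j)$ is $\int\pi(\cdot|\mathbf X,\mathbf y)\,U(d\mathbf y)$, which is a function of $(\mathbf X,U)$. These two facts and (3) give
$$
\sum\pi(P)\delta(P)=I(\theta;\mathbf Y|\mathbf X,U)=d_j .
$$
By Lemma 2, a single pair $(\kappa,r)$ satisfies
$$
a(P)+m\delta(P)\le c\qquad\text{for all }P\in\mathcal P. \tag{5}
$$

*Step 2: the encoder.* Apply Lemma 1 to this pair. Since $a(P)<\infty$, the channel is simulated exactly under every $P$, and $\operatorname{len}(P)\le\psi(a(P))$.

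*Step 3: the decoder.* The variable $U$ is a function of $(\mathbf X,J,\omega)$. For every prior, (3) therefore gives
$$
I(\theta;\mathbf Y|\mathbf X,J,\omega)\le I(\theta;\mathbf Y|\mathbf X,U)\le\sum\pi(P)\delta(P).
$$
By the equality case of (4) and a second use of Lemma 2, a single decoder has $\Delta(P)\le\delta(P)$ for all $P$. Both claims now follow from (5), because $\psi(x)-x$ is increasing. ∎

The constant factor disappears in the limit of small defect.

**Corollary 1.** *For every dominated family and every positive sequence $\nu_n\to\infty$,*
$$
\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac{B_n(\epsilon)}{\nu_n}
=\lim_{t\to\infty}\limsup_{n\to\infty}\frac{C_n(\lceil t\nu_n\rceil)}{\nu_n}.
$$
*In particular, (2) holds.*

*Proof.* Part (a) gives $B_n(\epsilon)\ge C_n(m)-m\epsilon$. Take $m=\lceil t\nu_n\rceil$, and let $n\to\infty$, $\epsilon\to0$ and $t\to\infty$, in that order.

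Conversely, suppose that the right side equals $\Gamma<\infty$. For $t\ge1$, apply (b) with $m=\lceil t\nu_n\rceil$ and $k=\lceil t^2\nu_n\rceil$. The resulting codes have length at most $((1+1/t)\Gamma+o(1))\nu_n$. Their defect is at most $(2\Gamma+1)/t$ for large $n$. For fixed $\epsilon$, let $t\to\infty$. ∎

The same function describes the trade-off at each fixed $n$ and $\epsilon$, up to universal constants.

**Corollary 2.** *Let $\mathcal P$ be dominated, and put $B=\max\{0,\sup_m[C_n(m)-m\epsilon]\}$. Then*
$$
B_n(\epsilon)\ge B\qquad\text{and}\qquad B_n(4\epsilon)\le\psi(4B+4\epsilon).
$$

*Proof.* The first bound follows from (a). For the second, assume $B<\infty$ and take $m=\lfloor B/\epsilon\rfloor+1$. Then $C_n(m)\le B+m\epsilon\le2m\epsilon$, so (b) applies with $c\le4m\epsilon\le4B+4\epsilon$. ∎

## IV. Example: classification with noisy labels

Let $\mathcal A$ and $\mathcal Y$ be finite, with $|\mathcal A|\ge2$. Let $W(y|a)$ be a known channel from $\mathcal A$ to $\mathcal Y$ **whose rows are linearly independent**. Let $\mathcal F$ be a nonempty class of measurable functions from $\mathcal X$ to $\mathcal A$. The family $\mathcal P_{\mathcal F}$ consists of the laws under which $X$ has an arbitrary distribution and $Y\sim W(\cdot|f(X))$ for some $f\in\mathcal F$.

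Write
$$
\mathcal F(x^N)=\{(f(x_1),\dots,f(x_N)):f\in\mathcal F\},
$$
where the points may repeat. We assume that $x^N\mapsto\mathcal F(x^N)$ is measurable. This is automatic if $\mathcal F$ or $\mathcal X$ is countable.

The rate depends on the class through the following notion. Let $\emptyset\ne A\subseteq S\subseteq\mathcal A$. The class *exhibits* $(A,S)$ on $x^N$ if $\mathcal F(x^N)$ contains every word in $S^N$ with at most one letter outside $A$. The pair is *persistent* if it is exhibited on some $x^N$ for every $N$. When $A=S$, this asks for arbitrarily large shattered sets. When $|A|=1$, it asks for a word that can be altered at any single position.

The rate depends on the channel through its minimal sufficient statistics. Call $y$ and $y'$ equivalent if the vectors $(W(y|a))_{a\in S}$ and $(W(y'|a))_{a\in S}$ are positive multiples of each other. Let $T_S(y)$ be the equivalence class of $y$. For suitable functions $u_S$ and $v_S$,
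$$
W(y|a)=u_S(y)\,v_S(a,T_S(y)),\qquad a\in S. \tag{6}
$$
Define
$$
R(\mathcal F,W)=\max_{(A,S)\text{ persistent}}\ \max_{p\text{ on }A}\ H\big(T_S(Y)\big),\qquad Y\sim pW. \tag{7}
$$
We abbreviate this to $R$. We first show that a code which no learner can detect must reproduce $T_S(Y_i)$ at almost every position.

**Lemma 3.** *If $V(P)\le\delta$ for all $P\in\mathcal P_{\mathcal F}$, where $0<\delta<1$, then $\sup_P\operatorname{len}(P)\ge n(R-\chi(\delta))$. The function $\chi$ depends only on $W$, and $\chi(\delta)\to0$ as $\delta\to0$.*

*Proof.* Let $(A,S)$ and $p$ attain (7). We may assume $|S|\ge2$, since otherwise $R=0$. Take $N=\lceil n/\sqrt\delta\rceil$ points $z^N$ on which the pair is exhibited. They are necessarily distinct. Let the inputs be uniform on these points, and index the resulting distributions by words $w\in\mathcal F(z^N)$.

Fix $w\in A^N$, a position $j$ and a letter $b\in S$. Put $a=w_j$, and let $w'$ be $w$ with $b$ in position $j$. Let $E_j$ be the event that $z_j$ occurs exactly once in $\mathbf X$, and let $i$ be the index of that occurrence. On $E_j$, the inputs and all labels other than $Y_i$ have the same law under $w$ and $w'$. Hence there is a function $k\ge0$ such that the event $\{E_j,\,Y_i=y,\,\widehat Y_i=\hat y\}$ has probability $W(y|a)k(y,\hat y)$ under $w$ and $W(y|b)k(y,\hat y)$ under $w'$.

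Choose $t>0$ different from every ratio $W(y|b)/W(y|a)$ with $W(y|a)>0$. Put
$$
\phi(y)=1\{W(y|b)>tW(y|a)\},\qquad Z=1_{E_j}\big(\phi(Y_i)-\phi(\widehat Y_i)\big).
$$
By hypothesis, $|\mathbb E_wZ|\le\delta$ and $|\mathbb E_{w'}Z|\le\delta$. Therefore
$$
\begin{aligned}
(1+t)\delta&\ge\mathbb E_{w'}Z-t\,\mathbb E_wZ\\
&=\sum_{y,\hat y}\big|W(y|b)-tW(y|a)\big|\,k(y,\hat y)\,1\{\phi(y)\ne\phi(\hat y)\}\\
&\ge c\,\mathbb P_w\{E_j,\ \phi(Y_i)\ne\phi(\widehat Y_i)\},
\end{aligned}
$$
where $c>0$ is the distance from $t$ to the nearest ratio.

The hypothesis also gives $\mathbb P_w\{E_j,\,W(\widehat Y_i|a)=0\}\le\delta$. Two letters in the support of $W(\cdot|a)$ with different values of $T_S$ have different ratios for some $b\in S$. They are thus separated by one of a fixed finite list of tests $\phi$. So, for a constant $K$ depending only on $W$,
$$
\mathbb P_w\{E_j,\ T_S(Y_i)\ne T_S(\widehat Y_i)\}\le K\delta .
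$$
The expected number of indices whose input is repeated is at most $n^2/N\le n\sqrt\delta$. Summing over $j$, the expected fraction of indices with $T_S(Y_i)\ne T_S(\widehat Y_i)$ is at most $(2K+1)\sqrt\delta$.

Now draw $w$ from $p^{\otimes N}$. Put $\mathbf T=(T_S(Y_i))_{i\le n}$, and let $\beta\le(2K+1)\sqrt\delta$ be the expected fraction of mismatches. Given $\mathbf X$, the labels of unrepeated inputs are i.i.d. with law $pW$. Hence $H(\mathbf T|\mathbf X)\ge n(1-\sqrt\delta)R$. By data processing and Fano's inequality,
$$
\mathbb E|J|\ge I(\mathbf T;\widehat{\mathbf Y}|\mathbf X)\ge n\big[(1-\sqrt\delta)R-h(\beta)-\beta\log|\mathcal Y|\big].
$$
Since $R\le\log|\mathcal Y|$, the lemma follows. ∎

The next lemma shows that no prior, however dependent its coordinates, is essentially harder than the product priors just used.

**Lemma 4.** *Let $\theta=(\theta(1),\dots,\theta(n))$ be any random word in $\mathcal F(x^n)$, and let $\mathbf Y$ be its output through $n$ independent uses of $W$. There is a function $U$ of $\mathbf Y$ with*
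$$
H(U)\le n(R+o(1)),\qquad I(\theta;\mathbf Y|U)=O(n^{-2}),
$$
*uniformly in $x^n$ and in the law of $\theta$.*

*Proof.* *Step 1: a partition with rigid cells.* Let $e_y$ be the unit vector of $y$ in $\mathbb R^{\mathcal Y}$, and let $\|\cdot\|$ be the Euclidean norm. For a finite-valued random variable $G$, put
$$
\Phi(G)=\sum_{i=1}^n\mathbb E\big\|e_{Y_i}-\mathbb E[e_{Y_i}|G]\big\|^2+\sqrt n\,H(G).
$$
Choose $G$ to minimize $\Phi$ among functions of $\mathbf Y$. Comparison with a constant gives $H(G)\le\sqrt n$.

This $G$ also minimizes $\Phi$ among all finite-valued variables $G'$. Indeed, replace $G'$ by the value $g$ that minimizes
$$
\sum_i\big\|e_{Y_i}-\mathbb E[e_{Y_i}|G'=g]\big\|^2-\sqrt n\log\mathbb P(G'=g).
$$
The new variable is a function of $\mathbf Y$. Its value of $\Phi$ is no larger, because conditional means minimize squared error and entropy is at most cross-entropy.

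Fix a value $g$, and let $p_i$ and $q_i$ be the laws of $\theta(i)$ and $Y_i$ given $G=g$. Let $E\subseteq\{G=g\}$ be any event, possibly involving $\theta$, with $\alpha=\mathbb P(E|G=g)>0$. Write $p_i^E$ and $q_i^E$ for the corresponding laws given $E$.

Splitting the cell according to $E$ lowers the squared error by at least $\mathbb P(E)\sum_i\|q_i^E-q_i\|^2$. It raises the entropy by $\mathbb P(G=g)h(\alpha)\le\mathbb P(E)\log(e/\alpha)$. Minimality of $G$ yields
$$
\sum_i\|q_i^E-q_i\|^2\le\sqrt n\,\log(e/\alpha). \tag{8}
$$

*Step 2: from noisy labels to clean ones.* We claim that
$$
\sum_i\|q_i^E-p_i^EW\|^2\le\ln\frac1{\mathbb P(E)}. \tag{9}
$$
Take vectors $\xi_i$ with $\sum_i\|\xi_i\|^2=1$, and let $Z=\sum_i\langle\xi_i,e_{Y_i}-W(\cdot|\theta(i))\rangle$. Given $\theta$, the summands are independent and centered, with ranges of length at most $\sqrt2\|\xi_i\|$. Hoeffding's lemma gives $\mathbb E\exp(tZ)\le\exp(t^2/4)$. By Jensen's inequality,
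$$
t\,\mathbb E[Z|E]\le t^2/4+\ln(1/\mathbb P(E)).
$$
Optimizing over $t>0$ and the $\xi_i$ proves (9).

Call $g$ *typical* if $\mathbb P(G=g)\ge2^{-n^{3/4}}$. By Markov's inequality, $G$ is atypical with probability at most $n^{-1/4}$.

Suppose that $g$ is typical and $\alpha\ge n^{-5}$. Combine (8) with (9), applied both to $E$ and to $\{G=g\}$. This gives $\sum_i\|(p_i^E-p_i)W\|^2=O(n^{3/4})$. Because the rows of $W$ are linearly independent,
$$
\sum_i\|p_i^E-p_i\|^2\le Kn^{3/4}, \tag{10}
$$
where $K$ depends only on $W$.

*Step 3: the statistic.* For each $g$, let $S_i(g)=\{a:p_i(a)\ge n^{-4}\}$, and define
$$
U=\big(G,\ T_{S_1(G)}(Y_1),\dots,T_{S_n(G)}(Y_n)\big).
$$
The event $\mathcal B$ that $\theta(i)\notin S_i(G)$ for some $i$ has probability at most $|\mathcal A|n^{-3}$. On its complement, and for a fixed value of $U$, (6) factors the joint probability of $(\theta,\mathbf Y)$ into a function of $\theta$ times a function of $\mathbf Y$. Hence
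$$
I(\theta;\mathbf Y|U)\le h(\mathbb P(\mathcal B))+\mathbb P(\mathcal B)\,n\log|\mathcal Y|=O(n^{-2}).
$$

*Step 4: frequent pairs are persistent.* Fix $0<\gamma<1/|\mathcal A|$ and a typical $g$. Put $A_i=\{a:p_i(a)\ge\gamma\}$. For large $n$, we have $\emptyset\ne A_i\subseteq S_i$. We claim that, for large $n$, any pair $(A,S)$ that equals $(A_i,S_i)$ for at least $\gamma n$ indices is persistent.

There are finitely many pairs, and a pair remains exhibited when a point is deleted. We can therefore fix $N$, depending only on $\mathcal F$, such that every pair exhibited on $N$ points is persistent. Draw $i_1,\dots,i_N$ independently and uniformly from the indices in question.

Fix a word $w\in S^N$ with at most one letter outside $A$. Starting from $\{G=g\}$, impose the conditions $\theta(i_l)=w_l$ one at a time. Begin with the exceptional position, if there is one. The first condition has conditional probability at least $n^{-4}$.

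Suppose that the event $E$ built so far has $\mathbb P(E|G=g)\ge n^{-5}$. By (10), at most $4Kn^{3/4}/\gamma^2$ indices have $\|p_i^E-p_i\|>\gamma/2$. The next index is independent of those already used, so it is one of these with probability at most $4Kn^{-1/4}/\gamma^3$. Otherwise the next letter, which lies in $A$, has probability at least $\gamma/2$ given $E$.

For large $n$, we have $n^{-4}(\gamma/2)^N\ge n^{-5}$, so this argument continues through all $N$ positions. Its total failure probability over all words is at most $4KN|\mathcal A|^Nn^{-1/4}/\gamma^3$, which is less than $1$ for large $n$. Thus, for some choice of indices, every required word has positive probability. Since $\theta\in\mathcal F(x^n)$, the pair is exhibited on $x_{i_1},\dots,x_{i_N}$. This proves the claim.

*Step 5: the entropy.* Fix a typical $g$. By Step 4, the pair $(A_i,S_i)$ is persistent for all but $3^{|\mathcal A|}\gamma n$ indices. By (9), $\|q_i-p_iW\|\le\gamma$ for all but $n^{3/4}/\gamma^2$ indices.

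At every remaining index, $q_i$ is within $O(\gamma)$ of $\bar p_iW$, where $\bar p_i$ is $p_i$ conditioned on $A_i$. By (7) and the uniform continuity of entropy,
$$
H(T_{S_i}(Y_i)|G=g)\le R+\zeta(\gamma),
$$
where $\zeta(\gamma)\to0$ as $\gamma\to0$. Adding the contributions of the exceptional indices and the atypical cells, we get
$$
\frac{H(U)}n\le n^{-1/2}+R+\zeta(\gamma)+\big(3^{|\mathcal A|}\gamma+n^{-1/4}\gamma^{-2}+n^{-1/4}\big)\log|\mathcal Y| .
$$
Let $n\to\infty$ and then $\gamma\to0$. ∎

We can now prove the main result of this section.

**Theorem 3.** *Let the alphabets be finite, let the rows of $W$ be linearly independent, and let $\mathcal F$ satisfy the measurability assumption above. Then*
$$
R^*(\mathcal P_{\mathcal F})=R(\mathcal F,W).
$$
*This rate is necessary even for codes that satisfy only $\sup_PV(P)\to0$.*

*Proof.* The converse follows from Lemma 3 and (1).

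The family $\mathcal P_{\mathcal F}$ need not be dominated, so for achievability we condition on the inputs. Given $x^n$, consider the finite experiment $\{W^n(\cdot|w):w\in\mathcal F(x^n)\}$. Lemma 4 and the lower bound in Theorem 1 give $I_{n^2}(\pi)\le n(R+o(1))$ for every prior on it.

Apply Theorem 2(b) with $k=n^2$ and $m=\lceil n^{3/2}\rceil$. The resulting code has length at most $n(R+o(1))$ and defect $O(n^{-1/2})$, for all $w$ and uniformly in $x^n$. It depends on $x^n$ only through the finite set $\mathcal F(x^n)$, so it is measurable in $x^n$. Averaging over the inputs completes the proof. ∎

**Remark 1.** Theorem 3 does not need common randomness, by Newman's argument [19]. At the cost of a flag bit, send the labels verbatim whenever that is shorter. Mix the decoder with the uniform distribution, giving the latter weight $1/n$. The defect grows by $O(1/n)$, and both the length and the defect are now $O(n)$ for each value of $\omega$. By Hoeffding's inequality, some list of $n^4$ values of $\omega$ reproduces their means to within $n^{-1/4}$ for all of the at most $|\mathcal A|^n$ words. The encoder picks a value from the list privately and sends its index, using $O(\log n)$ bits.

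When the channel has no zero entries, the case $R=0$ can be described much more precisely. The *growth function* is $\Pi(n)=\max_{x^n}|\mathcal F(x^n)|$. The *star number* $s$ is the supremum of those $N$ for which there are points $x_1,\dots,x_N$ and functions $f_0,\dots,f_N\in\mathcal F$ with $f_j(x_i)\ne f_0(x_i)$ exactly when $i=j$.

**Theorem 4.** *In the setting of Theorem 3, suppose also that all entries of $W$ are positive. If $s=\infty$, then $R^*(\mathcal P_{\mathcal F})>0$. If $s<\infty$, then for every fixed $\epsilon>0$,*
$$
B_n(\epsilon)=\log\Pi(n)+O(1)=O(\log n).
$$
*The upper bound is attained by a deterministic fixed-length encoder.*

*Proof.* If $s=\infty$, the pigeonhole principle gives a persistent pair $(\{a\},\{a,b\})$ with $a\ne b$. The two rows of $W$ are distinct and positive, so $T_{\{a,b\}}(Y)$ has positive entropy under $W(\cdot|a)$. Theorem 3 applies.

Let $s<\infty$, and let $\mathcal G=\mathcal F(x^n)$. We need two counting facts.

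First, for $w\in\mathcal G$, let $D(w,r)$ be the set of coordinates at which some word of $\mathcal G$ within Hamming distance $r$ of $w$ differs from $w$. Take a minimal collection of such words whose differences cover $D(w,r)$. Each has a coordinate covered by no other, so they form a star centered at $w$. Thus $|D(w,r)|\le sr$.

Second, a minimal set of coordinates that identifies a word also carries a star centered at that word. So the restriction of $\mathcal G$ to any $l$ coordinates has at most $(l|\mathcal A|+1)^s$ words. It follows that $\log\Pi(n)=O(\log n)$. It also follows that a ball of radius $r$ in $\mathcal G$ contains at most $M(r)=(sr|\mathcal A|+1)^s$ words.

Put
$$
\beta=\max_{a\ne b}\sum_y\sqrt{W(y|a)W(y|b)}<1,\qquad c=\min_{a,y}W(y|a)>0 .
$$

For the upper bound, the encoder sends a maximum likelihood word $\hat w\in\mathcal G$ and the labels on $D(\hat w,r)$. This takes at most $\log\Pi(n)+sr\log|\mathcal Y|+2$ bits. The decoder uses the conditional law of $\mathbf Y$ given the message, computed under $\hat w$.

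Let the true word $w$ be at distance $k$ from $\hat w$. If $k\le r$, their likelihood ratio is determined by the message, so the two conditional laws coincide. In general the ratio lies in $[c^k,c^{-k}]$, so the conditional divergence is at most $2k\log(1/c)$. By the Bhattacharyya bound, the distance equals $k$ with probability at most $M(k)\beta^k$. Therefore
$$
\Delta(P)\le2\log(1/c)\sum_{k>r}kM(k)\beta^k .
$$
This is at most $\epsilon$ for some $r$ that does not depend on $n$.

For the lower bound, take $z^n$ attaining $\Pi(n)$. Let the input distribution be the empirical distribution of $z^n$, and let $\theta$ be uniform on $\mathcal F(z^n)$. For two words at distance $k$, the laws of the sample have Bhattacharyya coefficient at most
$$
\big(1-k(1-\beta)/n\big)^n\le e^{-k(1-\beta)} .
$$
The distance $L$ between $\theta$ and its maximum likelihood estimate thus satisfies $\mathbb P(L=k)\le M(k)e^{-k(1-\beta)}$. Consequently
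$$
H(\theta|\mathbf X,\mathbf Y)\le H(L)+\mathbb E\log M(L)=O(1).
$$
Since $\theta$ is independent of $\mathbf X$, we get $C_n(1)\ge\log\Pi(n)-O(1)$. Theorem 2(a) gives $B_n(\epsilon)\ge C_n(1)-\epsilon$. ∎

**Corollary 3.** *Let $\mathcal F$ be a binary class satisfying the measurability assumption, and let the labels be flipped with probability $\eta\in(0,1/2)$. Exactly one of the following holds.*

1. *The star number is finite, and $B_n(\epsilon)=\log\Pi(n)+O(1)$ for every $\epsilon>0$.*
2. *The star number is infinite, the VC dimension is finite, and $R^*=h(\eta)$.*
3. *The VC dimension is infinite, and $R^*=1$.*

*Proof.* Here $T_{\{0,1\}}$ is one-to-one. The pair with $A=S=\{0,1\}$ is persistent exactly when the VC dimension is infinite, and it contributes $1$ to (7). Some pair with $|A|=1$ and $S=\{0,1\}$ is persistent exactly when $s=\infty$, and it contributes $h(\eta)$. All other pairs contribute zero. Apply Theorems 3 and 4. ∎

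## V. Discussion and future work

We have characterized the rate of sufficient compression for dominated families, and evaluated it for classification through a finite channel with linearly independent rows. The answer is not determined by how hard the class is to learn. Thresholds fall under the first case of Corollary 3 and intervals under the second, although an empirical risk minimizer for either class can be described on the sample in $O(\log n)$ bits. For thresholds, full modularity adds only a constant to the logarithm of the growth function. For intervals, it costs as much as sending the labels themselves.

Several questions remain. The converse in (2) is proved for the defect $\Delta$. Under the weaker requirement $V(P)\to0$, we obtain the right side of (2) only as an upper bound for general families, although the two requirements give the same rate in Theorem 3. It would be useful to know when they agree.

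We have not evaluated the rate for channels with linearly dependent rows. Nor do we have a geometric expression for $C_n(m)$ for general real-valued classes. Finally, apart from Theorem 4, our encoders have variable length and come from a minimax argument. Explicit and efficient versions would be of interest.

## Appendix

*Proof of Lemma 2.* The sets $\{F_P\le c_P\}$ are compact, so it suffices to treat finitely many $P$. Let $\mathcal Z$ be the set of real vectors that dominate $(F_P)_P$ at some point. This set is convex, closed, upward closed and contained in the nonnegative orthant. It is nonempty, by the hypothesis for the uniform prior.

Suppose that $c=(c_P)_P$ is not in $\mathcal Z$. Strict separation gives a probability vector $\pi$ and $\gamma>0$ with $\pi\cdot z\ge\pi\cdot c+\gamma$ on $\mathcal Z$. Let $\pi'$ mix $\pi$ with the uniform prior, giving the latter a small weight $t>0$. Then
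$$
\pi'\cdot z\ge(1-t)(\pi\cdot c+\gamma)>\pi'\cdot c\qquad\text{on }\mathcal Z .
$$
But $\pi'$ has full support, so the hypothesis supplies $z\in\mathcal Z$ with $\pi'\cdot z\le\pi'\cdot c$. This is a contradiction. ∎

*The two uses of Lemma 2.* We use the following standard fact about Young measures [20]. Let $\lambda$ be a probability measure on a standard Borel space. Consider the Markov kernels $\kappa$ from that space to a compact metric space, modulo $\lambda$-null sets. They form a compact convex set in the weakest topology that makes
$$
\kappa\mapsto\iint\varphi(z,u)\,\kappa(du|z)\,\lambda(dz)
$$
continuous whenever $\varphi$ is measurable in $z$, continuous in $u$, and $\sup_u|\varphi|\in L^1(\lambda)$. In particular, for $\mu\ll\lambda$, the joint law $\mu\otimes\kappa$ depends affinely and weakly continuously on $\kappa$.

Our definitions involve only Borel structures, so we may give $\mathcal X^n$ and $\mathcal Y^n$ compact metrics. Then $\mathcal U$ is compact and metrizable. Let $\lambda$ be a probability measure that dominates every $P^n$.

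In Step 1 of Theorem 2,
$$
a(P)=D(P^n\otimes\kappa\,\|\,P^n\otimes r),\qquad
\delta(P)=D\big(P_{\mathbf XU\mathbf Y}\,\big\|\,P_{\mathbf XU}(d\mathbf x,du)\,u(d\mathbf y)\big).
$$
All four measures depend affinely and weakly continuously on $(\kappa,r)$. For the last one, note that $\int\varphi(\mathbf x,u,\mathbf y)\,u(d\mathbf y)$ is continuous in $(\mathbf x,u)$ whenever $\varphi$ is continuous. Relative entropy is jointly convex and weakly lower semicontinuous, so Lemma 2 applies to $F_P=a(P)+m\delta(P)$.

In Step 3, the encoder is fixed and
$$
\Delta(P)=D\big(P_{\mathbf XJ\omega\mathbf Y}\,\big\|\,P_{\mathbf XJ\omega}\otimes Q\big).
$$
The laws of $(\mathbf X,J,\omega)$ are dominated by their counterpart under $\lambda$. The same argument therefore applies to the kernels $Q$, with $F_P=\Delta(P)$ and $c_P=\delta(P)$.
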